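# Ranked Losses and Gradient Methods: Nested Bisection is Optimal in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a convex function with $L$-Lipschitz gradient over the simplex of $n$ experts, when the oracle only ranks the partial derivatives at each test point. This is the information left by a strictly decreasing score function that is unknown and may change from call to call. For every fixed $n\ge2$, we show that $\Theta(\log^{n-1}(L/\epsilon))$ calls are necessary and sufficient to reach an accuracy $\epsilon$, with or without randomization. We also show that no method can use a number of calls that is polynomial in $n$ and $\log(L/\epsilon)$. The lower bound extends to the signs of the directional derivatives along any fixed finite set of directions and, with one logarithm less, to exact line searches along these directions.

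**Keywords:** Hedge Algorithm, Ordinal Information, Sign Gradient Methods, Convex Optimization, Black-Box Model

## 1 Introduction

Baes and Bürgisser [1] have interpreted the Hedge Algorithm as a Mirror Descent Scheme on the simplex. In their account, the learner perceives the losses of the experts through a score function, which only needs to be decreasing. They ask how losses should best be perceived, and they use the Black-Box Model of Nemirovski and Yudin [14] to discuss the limits of subgradient methods.

In this paper, we bring these two themes together and measure how much a convex minimization method depends on a faithful perception of losses. We fix a smooth convex objective $f$, and we regard $\partial_jf(x)$ as the loss of expert $j$ under the bet $x$. A bet is optimal exactly when it is supported on the experts of smallest loss. This condition involves only the order of the losses, so that no strictly decreasing score function can alter it. One might therefore hope that the order is also sufficient to find an optimal bet quickly.

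We show that this is not the case. Let $B:=\log_2(L/\epsilon)$ be the required number of digits. With values and gradients, $\mathcal O(nB)$ oracle calls are enough. With rankings alone, the complexity $\mathcal C(n,B)$ satisfies
$$\left(\frac{B}{Cd^6}\right)^{d}\le\mathcal C(n,B)\le 2^{d(d-1)/2}(B+8)^d,\qquad d:=n-1,$$
whenever $B\ge Cd^72^d$, where $C$ is an absolute constant. The dimension thus moves from a factor to an exponent. Once $n\ge\log_2B$, at least $B^{(1-o(1))\log_2B}$ calls are needed.

Several classical methods use only ordinal information. The Frank-Wolfe Algorithm with predetermined step-sizes only needs the best expert [11]. Rprop [16] and the deterministic version of signSGD [3] only need the signs of the partial derivatives, and our lower bound covers this oracle as well. Other weak oracles do permit polynomial methods. Examples are individual digits of the gradient [2], comparisons of function values, and signs of directional derivatives along *freely chosen* directions [12]. To our knowledge, no lower bound superpolynomial in $n$ and $B$ was known for fixed directions.

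The closest earlier results concern fixed points, for which nested bisection is a standard scheme [8, 17]. For monotone maps of a planar grid, Etessami, Papadimitriou, Rubinstein and Yannakakis [7] have proved it optimal, by hiding the solution on a random path that must be found anew at each step of the outer bisection. We borrow this idea. In higher dimensions, nested bisection has turned out to be suboptimal both for monotone maps [9] and for contractions in the maximum norm [5]. For our problem, it has the optimal order in every fixed dimension.

We describe the model and prove the upper bound in Section 2. In Section 3, we analyze a guessing game, which is a nested relative of the string guessing problem of Braun, Guzmán and Pokutta [4]. Section 4 contains the main construction, namely convex functions whose exact ordinal information discloses no more than the game does. We derive the lower bounds in Section 5. A technical estimate is deferred to the Appendix.

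## 2 Ordinal methods in convex optimization

### 2.1 The Black-Box Model with perceived losses

Let $\Delta_n$ be the standard simplex of $\mathbb R^n$, with $n\ge 2$. We consider the problem
$$f^*:=\min_{x\in\Delta_n}f(x),$$
where $f:\mathbb R^n\to\mathbb R$ is convex and $\|\nabla f(x)-\nabla f(x')\|_\infty\le L\|x-x'\|_1$. An *$\epsilon$-solution* is a feasible point $x$ with $f(x)-f^*\le\epsilon$. We assume that $\epsilon<L$. All logarithms are in base 2.

Suppose that the $k$th call to the oracle, at a point $x\in\Delta_n$, returns the scores $U_k(\partial_1f(x)),\dots,U_k(\partial_nf(x))$, where $U_k$ is an unknown strictly decreasing function. These scores determine the ranking of the partial derivatives. In the worst case they contain nothing else, as $U_k$ may send the $i$th smallest value to $1/i$.

We therefore work with the *ranking oracle*, which returns
$$\operatorname{sign}(\partial_if(x)-\partial_jf(x))\in\{-1,0,1\}\qquad\text{for all }i,j.$$
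This oracle is local, and it reports ties faithfully.

We write $\mathcal C(n,B)$ for the least $T$ such that some randomized method, making at most $T$ calls, returns for every such $f$ an $\epsilon$-solution with probability at least $1/2$. By scaling, this number depends on $L$ and $\epsilon$ only through $B=\log(L/\epsilon)$. The Frank-Wolfe Algorithm gives $\mathcal C(n,B)=\mathcal O(2^B)$; see [11].

**Remark 2.1** With a first-order oracle, one call allows us to discard every expert whose loss exceeds the smallest one by more than $4L$. The function $f$ varies by $\mathcal O(L)$ on the remaining face, and the Center of Gravity Method [14] needs $\mathcal O(n(B+1))$ calls. ■

**Remark 2.2** Smoothness cannot be dropped. On $\Delta_3$, the two functions $3|x_1-x_3|\pm x_2$ have identically ranked subgradients at every point, and their errors at any point add up to at least 1. A similar example for sign descent appears in [13]. ■

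We will use a standard inequality (Theorem 2.1.5 in [15]). If $f$ is convex on the whole space and its gradient is $L$-Lipschitz for a pair of dual norms, then
$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac1{2L}\|\nabla f(x')-\nabla f(x)\|_*^2.\tag{1}$$

### 2.2 Nested Bisection

The following recursion increases its precision with the depth, as in [8]. Let $\beta_k:=2^{k-1}(\lceil B\rceil+7)-7$, so that $\beta_{k+1}=2\beta_k+7$.

**Algorithm 2.1** ($\mathrm{Solve}_k(x_1,\dots,x_{k-1})$)
*Set $\mu:=1-\sum_{j<k}x_j$. If $k=n$, return $(x_1,\dots,x_{n-1},\mu)$. Set $t_-:=0$ and $t_+:=\mu$.*
**for** *$1\le i\le\beta_k+3$,*
  *Set $t:=(t_-+t_+)/2$ and call the oracle at $\hat x:=\mathrm{Solve}_{k+1}(x_1,\dots,x_{k-1},t)$.*
  *If $\partial_kf(\hat x)\le\min_{j>k}\partial_jf(\hat x)$, set $t_-:=t$. Otherwise, set $t_+:=t$.*
**end**
*Set $\hat t:=\mu$ if $t_+=\mu$, and $\hat t:=t_-$ otherwise. Return $\mathrm{Solve}_{k+1}(x_1,\dots,x_{k-1},\hat t)$.* ■

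**Theorem 2.1** *With $d:=n-1$, the procedure $\mathrm{Solve}_1$ returns an $\epsilon$-solution after at most $2^{d(d-1)/2}(B+8)^d$ calls.*

**Proof**
The number $T_k$ of calls made by $\mathrm{Solve}_k$ satisfies $T_n=0$ and $T_k+1=(\beta_k+4)(T_{k+1}+1)$, which gives the count.

We may assume that $L=1$. We show by downward induction that $\mathrm{Solve}_k$ minimizes $f$ within $\eta:=2^{-\beta_k}$ on the slice of $\Delta_n$ where $x_1,\dots,x_{k-1}$ are fixed. The case $k=n$ is trivial.

Let $x(t)$ minimize $f$ on this slice subject to $x_k=t$. Set $g(t):=\nabla f(x(t))$ and $D(t):=g_k(t)-\min_{j>k}g_j(t)$. By the optimality conditions, every $x$ in the slice satisfies
$$\langle g(t),x-x(t)\rangle\ge D(t)(x_k-t).\tag{2}$$
Using (1) and (2) twice each, we get
$$\|g(t)-g(t')\|_\infty^2\le(D(t)-D(t'))(t-t')\le2\|g(t)-g(t')\|_\infty|t-t'|.$$
Hence $D$ is 4-Lipschitz.

By (1) and the induction hypothesis, $\|\nabla f(\hat x)-g(t)\|_\infty\le(2\cdot2^{-\beta_{k+1}})^{1/2}=\eta/8$. Thus $D(t_-)\le\eta/4$ if $t_->0$, and $D(t_+)\ge-\eta/4$ if $t_+<\mu$. At the end of the loop, $t_+-t_-\le\eta/8$. It follows that $D(\hat t)\le3\eta/4$ if $\hat t>0$, and that $D(\hat t)\ge-3\eta/4$ if $\hat t<\mu$.

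By (2), the point $x(\hat t)$ has an error of at most $3\eta/4$. The last recursive call adds less than $\eta/4$. ■

**Remark 2.3** The same proof applies on $[0,1]^d$ when the oracle returns the signs of the partial derivatives. One takes $\mu:=1$ and $D(t):=g_k(t)$, and tests whether $\partial_kf(\hat x)\le0$. ■

## 3 A nested guessing game

### 3.1 The rules

We fix two integers $d,b\ge1$. For each *level* $1\le k\le d$, let $c_k:=2^{-7dbk}$. The *nodes* of level $k$ are the points of the grid of mesh $c_k$ in $[0,1]^{k-1}$. Level 1 has a single node. In this section, distances are taken in the maximum norm.

Let $\pi$ be the projection of $\mathbb R$ on $[0,1]$, applied to vectors componentwise. Let $\omega(t):=10t^3-15t^4+6t^5$ and $\chi(t):=\omega(\max\{0,1-|t|\})$. We interpolate values $\xi_v\in[0,1]$ given at the nodes $v$ of level $k$ by
$$h_k(p):=\sum_v\xi_v\prod_{j<k}\chi\left(\frac{\pi(p_j)-v_j}{c_k}\right),\qquad p\in\mathbb R^d.\tag{3}$$
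This is a convex combination of the values at the nodes lying at distance less than $c_k$ from $\pi(p_1,\dots,p_{k-1})$. One of its weights is at least $2^{1-d}$.

Since $\chi'$ and $\chi''$ vanish at the integers, $h_k$ is twice continuously differentiable. Its first partial derivatives are bounded by $2/c_k$, and its second ones by $8/c_k^2$.

In the game, each node holds a secret number of $[0,1)$ with $b$ binary digits. All the digits are independent and uniform. We write $h_k^i$ for the interpolant (3) of the secrets truncated to $i$ digits. Thus $|h_k^{i'}-h_k^i|\le2^{-i}$ for $i'\ge i$.

A *guess* is a point $p\in[0,1]^d$. It *passes the test $(k,i)$* if
$$|p_k-h_k^i(p)|<3\cdot2^{-i}.$$
The tests are ordered as $(d,1),\dots,(d,b),(d-1,1),\dots,(1,b)$. The player wins if one of her guesses passes them all.

The *depth* of a node is the number of its leading digits that have been disclosed. It is initially 0. A node of level $k$ is *near* $p$ if it lies within $2c_k$ of $(p_1,\dots,p_{k-1})$. After a guess $p$, the following steps are performed for $k=d,d-1,\dots,1$, as long as no test has failed.

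1. Let $\ell$ be the largest depth of a node of level $k$ near $p$. All these nodes are disclosed to depth $\ell$.
2. If $\ell<b$ and $p$ passes the tests $(k,1),\dots,(k,\ell)$, we call the guess *productive at level $k$*. The common depth of these nodes is then raised one digit at a time, until the corresponding test fails or the depth reaches $b$.

If $\ell'$ is the final depth, the *gain* of the guess at level $k$ is $\ell'-\ell$. It is positive exactly when the guess is productive. The player sees all the disclosed digits.

### 3.2 How fast can the game be won?

**Theorem 3.1** *A strategy that makes at most $T$ guesses and wins with probability at least $1/2$ satisfies $T\ge(b/(15d))^d$.*

**Proof**
We may assume that the strategy is deterministic and that $T\le2^{db}$. Let $Z_k$ be the number of guesses that are productive at level $k$, and let $\Gamma_k$ be the sum of all the gains at this level.

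1\. *We have $E[\Gamma_k]\le5d\,E[Z_k]$.* Consider the moment at which a guess is declared productive. The undisclosed digits are still independent and uniform. A gain larger than $j\ge1$ requires passing the test $(k,\ell+j)$.

Fix all the secrets except that of a node of weight at least $2^{1-d}$. The number $h_k^{\ell+j}(p)$ is then uniform on $2^j$ values, which are spaced by at least $2^{1-d-\ell-j}$. At most $3\cdot2^d$ of them pass the test. Hence the expected gain is at most
$$\sum_{j\ge0}\min\{1,2^{d+2-j}\}=d+4\le5d.$$

2\. *Let $k<d$. At most three guesses that are productive at level $k$ can have their first $k$ coordinates pairwise within $8Tc_{k+1}$.* Suppose that there are four, numbered chronologically, with starting depths $\ell_i$ and final depths $\ell_i'$. As $8Tc_{k+1}\le c_k$, some node is near all of them. Therefore $\ell_{i+1}\ge\ell_i'>\ell_i$, which gives $\ell_1'<b$ and $\ell_4\ge\ell_1'+2$.

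The first guess has failed the test $(k,\ell_1')$, so its residual $|p_k-h_k^b(p)|$ is at least $2\cdot2^{-\ell_1'}$. The fourth has passed the test $(k,\ell_4)$, so its residual is less than $4\cdot2^{-\ell_4}\le2^{-\ell_1'}$. However, the two residuals differ by at most
$$(1+2d/c_k)\,8Tc_{k+1}\le24d\,2^{-6db}\le2^{-b},$$
which is a contradiction.

3\. *We have $\Gamma_{k+1}\ge bZ_k/3$.* A guess $p$ that is productive at level $k$ has final depth $b$ at level $k+1$. If its starting depth at level $k+1$ is positive, that depth is the final depth of an earlier guess with which $p$ shares a near node.

Tracing back in this way, we obtain a chain of guesses whose gains at level $k+1$ add up to $b$. Their first $k$ coordinates lie within $4Tc_{k+1}$ of those of $p$. By Step 2, a guess belongs to at most three such chains.

4\. A win implies $\Gamma_1=b$, so that $E[Z_1]\ge b/(10d)$. Steps 1 and 3 give $E[Z_{k+1}]\ge b\,E[Z_k]/(15d)$. We conclude with $T\ge E[Z_d]$. ■

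## 4 Convex functions that disclose no more than the game

Let $\mathcal A\subset\mathbb R^d$ be a set of at most $M$ directions, with $M\ge2$. The *$\mathcal A$-oracle* returns $\operatorname{sign}\langle a,\nabla f(y)\rangle$ for all $a\in\mathcal A$. In this section, we assume that $b\ge2^d\log M$, and that the test points lie in a compact convex set $Q$ containing the Euclidean unit ball.

We would like to build $d$ nested valleys along the graphs of the secret functions, each one steep enough to mask the previous ones. The difficulty is that a method can locate very accurately the surfaces on which a sign changes. The position of these surfaces could betray the masked slopes.

We first thicken these surfaces into regions where the corresponding derivative vanishes. We then fix the signs inside these regions by using only disclosed digits.

We use the constants
$$\Lambda:=2^{18d^3b},\qquad\tau:=\Lambda^{-2},\qquad W:=\Lambda^{4(d+1)},\qquad\delta_k:=\Lambda^{4k}/W\quad(0\le k\le d).$$
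Note that $\delta_k\le\Lambda^{-4}$, and that $\Lambda$ exceeds $40$, $db$, $4d\,2^b$ and $2d/c_d$.

### 4.1 The choice of coordinates

The next lemma is a linear version of the projection step of cylindrical decomposition [6].

**Lemma 4.1** *There exist orthonormal coordinates on $\mathbb R^d$ and sets $\mathcal A_1,\dots,\mathcal A_d$, of at most $\Lambda$ vectors each, such that:*

*(i) every $a\in\mathcal A_k$ has $a_k=1$, $a_j=0$ for $j>k$, and $\|a\|_2\le\Lambda$;*

*(ii) every nonzero vector of $\mathcal A$ is a multiple of a vector of $\mathcal A_d$;*

*(iii) the difference of two distinct vectors of $\mathcal A_k$ is a multiple of a vector of $\mathcal A_{k-1}$.*

**Proof**
Consider $m$ nonzero vectors $a$ in a space of dimension at most $d$. With positive probability, a standard Gaussian vector $g$ satisfies $\|g\|_2\le2\sqrt d$ and $|\langle a,g\rangle|\ge\|a\|_2/(2m)$ for all of them. Take $g/\|g\|_2$ as the last basis vector, and rescale each $a$ so that its last coordinate is 1. The rescaled vectors have norm at most $4m\sqrt d$.

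Applied to the nonzero vectors of $\mathcal A$, this step gives $\mathcal A_d$. We repeat it with the nonzero differences, which are orthogonal to the chosen basis vector. At every stage, $m\le M^{2^{d-1}}\le2^b$. ■

We work in these coordinates from now on. We also describe a point $y$ by its rescaled coordinates $p_k:=W^{2k}y_k$, and we set $\|p\|_\delta:=\max_k|p_k|/\delta_k$. We use $y$ and $p$ interchangeably as arguments, but *gradients are always taken with respect to $y$*.

For $a\in\mathcal A_k$ and $s\in[-1,1]^d$, we write $a[s]:=\sum_{j\le k}a_jW^{j-k}s_j$. Then
$$|a[s]-s_k|\le2\Lambda/W\le\tau\delta_k.\tag{4}$$

### 4.2 Thick surfaces

A *profile* $h=(h_1,\dots,h_d)$ consists of one interpolant (3) per level. Each $h_k$ is $\Lambda$-Lipschitz in $\pi(p_1,\dots,p_{k-1})$ for the maximum norm. In particular,
$$|p_j-p_j'|\le\delta_j\ \text{ for all }j<k\quad\Longrightarrow\quad|h_k(p)-h_k(p')|\le\tau\delta_k.\tag{5}$$

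We define recursively $H_k(s):=h_k(z_1(s),\dots,z_{k-1}(s))$ and $z_k(s):=s_k+H_k(s)$. Then we set
$$\Psi_h(s):=\sum_{k=1}^dW^{-k}\Big(\frac{s_k^2}2+s_kH_k(s)+\delta_k\sum_{a\in\mathcal A_k}|a[s]|\Big),$$
$$F_h(y):=\max_{s\in[-1,1]^d}\Big\{\sum_{k=1}^dW^ks_ky_k-\Psi_h(s)\Big\}.$$

We check in the Appendix that $|\partial_jH_k|\le\Lambda$. We also check that the smooth part of $\Psi_h$ is strongly convex, with modulus $W^{-3d}/2$ in the variables $W^ks_k$. Consequently, $F_h$ is convex and its gradient is $2W^{3d}$-Lipschitz in the Euclidean norm. If $s$ is the maximizer, then
$$\partial_kF_h=W^ks_k\qquad\text{and}\qquad\langle a,\nabla F_h\rangle=W^ka[s]\quad\text{for }a\in\mathcal A_k.$$

We call a triple $(s,\sigma,\nu)$ *admissible* if $s\in[-1,1]^d$, each $\sigma_a$ is a subgradient of $|\cdot|$ at $a[s]$, and each $\nu_k$ is in the normal cone of $[-1,1]$ at $s_k$. The vector $s$ is the maximizer at $p$ if and only if it belongs to an admissible triple such that, for all $k$,
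$$p_k=z_k(s)+\delta_k\sum_{a\in\mathcal A_k}\sigma_a+\nu_k+\sum_{j>k}W^{k-j}\Big(s_j\partial_kH_j(s)+\delta_jW^{k-j}\sum_{a\in\mathcal A_j}\sigma_aa_k\Big).\tag{6}$$
In particular, every admissible triple determines a point $p$.

**Lemma 4.2** *Let an admissible triple satisfy (6).*

*(a) For every $k$, we have*
$$p_k=s_k+h_k(p)+\delta_k\sum_{a\in\mathcal A_k}\sigma_a+\nu_k+e_k,\qquad|e_k|\le3\tau\delta_k.\tag{7}$$

*(b) If $p_k-h_k(p)\ge2^{-b}$, then $s_k\ge2^{-b-1}$ and $a[s]>0$ for all $a\in\mathcal A_k$. The symmetric statement holds if $p_k-h_k(p)\le-2^{-b}$.*

*(c) Let $\|p-q\|_\delta\le1$. If a profile $h'$ has the same values as $h$ at all the nodes near $\pi(q)$, then $\nabla F_{h'}(p)=\nabla F_h(p)$.*

**Proof**
(a) The last sum in (6) is at most $4\Lambda/W\le\tau\delta_k$ in absolute value. If $\nu_k>0$, then $s_k=1$ and $z_k(s)\ge1$. If $\nu_k<0$, then $z_k(s)\le0$. In all cases $\pi(z_k(s)+\nu_k)=\pi(z_k(s))$, so that
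$$|\pi(p_k)-\pi(z_k(s))|\le2\Lambda\delta_k.\tag{8}$$
It follows that $|H_k(s)-h_k(p)|\le2\Lambda^2\delta_{k-1}=2\tau\delta_k$, which gives (7).

(b) By (7), we have $s_k+\nu_k\ge2^{-b}-2\Lambda\delta_k\ge2^{-b-1}$. Moreover, $\nu_k>0$ forces $s_k=1$. The claim on $a[s]$ follows from (4).

(c) By (8), the point $\pi(z(s))$ lies within $3\Lambda^{-3}<c_d$ of $\pi(q)$ in the maximum norm. Hence $h$ and $h'$ coincide in a neighborhood of $z(s)$. By induction on $k$, they define the same functions $H_k$ and $z_k$ in a neighborhood of $s$. Thus (6) also holds for $h'$. ■

The next lemma shows that opposite signs are kept apart.

**Lemma 4.3** *If $\|p-p'\|_\delta\le1$, then $\langle a,\nabla F_h(p)\rangle\,\langle a,\nabla F_h(p')\rangle\ge0$ for all $k$ and all $a\in\mathcal A_k$.*

**Proof**
Let $(s,\sigma,\nu)$ and $(s',\sigma',\nu')$ be triples for the two points. We argue by induction on $k$. Suppose that $a[s]>0>a[s']$ for some $a\in\mathcal A_k$, so that $\sigma_a-\sigma_a'=2$.

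Let $\bar a$ be any other vector of $\mathcal A_k$; there is none if $k=1$. If $\bar a[s]\ge a[s]$, then $\sigma_{\bar a}=1$. Otherwise, Lemma 4.1(iii) and the induction hypothesis give $\bar a[s']\le a[s']$, and so $\sigma'_{\bar a}=-1$. In both cases, $\sigma_{\bar a}\ge\sigma'_{\bar a}$.

By (4), we have $s_k>-\tau\delta_k$ and $s_k'<\tau\delta_k$. In particular, $\nu_k\ge0\ge\nu_k'$. Now (5) and (7) yield $p_k-p_k'\ge(2-9\tau)\delta_k>\delta_k$, which is a contradiction. ■

When the residual at some level is large, the levels of smaller index can only displace the sign pattern slightly.

**Lemma 4.4** *Let $h$ and $h'$ be two profiles with $h_j=h_j'$ for all $j>k$. Assume that $p_k-h_k(p)$ and $p_k-h_k'(p)$ have the same sign and are at least $2^{-b}$ in absolute value. Then there is a point $\tilde p$ with $\|\tilde p-p\|_\delta\le10\tau$ such that*
$$\operatorname{sign}\langle a,\nabla F_{h'}(\tilde p)\rangle=\operatorname{sign}\langle a,\nabla F_h(p)\rangle\qquad\forall\ a\in\mathcal A_d.$$

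**Proof**
Let $(s,\sigma,\nu)$ and $(s',\sigma',\nu')$ be triples at $p$ for $h$ and for $h'$, respectively. We construct a vector $\tilde s$ such that $a[\tilde s]$ and $a[s]$ have the same sign for all $a\in\mathcal A_j$ with $j\ge k$. We set $\tilde s_j:=s_j'$ for $j\le k$. By Lemma 4.2(b), the signs agree on $\mathcal A_k$.

Let $j>k$, and suppose that the signs agree on $\mathcal A_{j-1}$. For $a\in\mathcal A_j$, the threshold $t_a(s):=s_j-a[s]$ depends only on $s_1,\dots,s_{j-1}$, and it lies in $[-\tau\delta_j,\tau\delta_j]$. By Lemma 4.1(iii), the thresholds $t_a(s)$ and $t_a(\tilde s)$ are ordered in the same way, ties included.

We can therefore place $\tilde s_j$ among the $t_a(\tilde s)$ exactly as $s_j$ is placed among the $t_a(s)$. We take $\tilde s_j:=s_j$ if $|s_j|>\tau\delta_j$, and we can choose $|\tilde s_j|\le2\tau\delta_j$ otherwise. Thus $|\tilde s_j-s_j|\le3\tau\delta_j$.

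We complete $\tilde s$ with $(\sigma',\nu')$ at the levels $j\le k$, and with $(\sigma,\nu)$ at the levels $j>k$. This triple is admissible. Let $\tilde p$ be the point that it determines through (6) for the profile $h'$.

We compare (7) for this triple with (7) for the primed triple when $j\le k$, and with (7) for the unprimed one when $j>k$. By (5) and induction on $j$, we obtain
$$|\tilde p_j-p_j|\le3\tau\delta_j+|h_j'(\tilde p)-h_j'(p)|+6\tau\delta_j\le10\tau\delta_j.$$
■

### 4.3 Fixing the signs inside the thick surfaces

The boundaries of the thick surfaces still depend on undisclosed digits, and the oracle could see them. We hide them by superposing one function for each test of the game.

We number the tests in their order by $m=1,\dots,N$, where $N:=db$. If $m$ is the test $(k,i)$, let $F_m$ be the function $F_h$ for the profile
$$h=(0,\dots,0,h_k^i,h_{k+1}^b,\dots,h_d^b).$$
Let $G_m(p)$ be the average of $F_m$ over the $\|\cdot\|_\delta$-ball of center $p$ and radius
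$$\rho_m:=\frac{N+1-m}{2N}\le\frac12.$$
Let $a\in\mathcal A_d$. By Lemma 4.3 and continuity,
$$\langle a,\nabla G_m(p)\rangle>0\iff\langle a,\nabla F_m\rangle>0\text{ somewhere in this ball},\tag{9}$$
and likewise for negative signs. Our objective function is
$$f:=\sum_{m=1}^N\theta^{N-m}G_m,\tag{10}$$
where $0<\theta\le W^{-d}/2$. It is convex, and its gradient is $L_0$-Lipschitz with $L_0:=4W^{3d}$.

**Theorem 4.1** *There is a value of $\theta$, independent of the secrets, for which the following statements hold.*

*(a) For every $q\in Q$, the digits disclosed after the guess $\pi(q)$ determine the answer of the $\mathcal A$-oracle of $f$ at every point $p$ with $\|p-q\|_\delta\le1/2$.*

*(b) If $p\in Q$ and $f(p)-\min_Qf<1/(2L_0)$, then the guess $\pi(p)$ wins the game.*

**Proof**
1\. Suppose that $\pi(q)$ fails the test $m=(k,i)$. Then $|q_k-h_k^i(q)|\ge3\cdot2^{-i}$. Let $\|u-q\|_\delta\le1$ and $i'\ge i$. By (5), the residual $u_k-h_k^{i'}(u)$ has the sign of $q_k-h_k^i(q)$, and its absolute value is at least
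$$3\cdot2^{-i}-2^{-i}-2\delta_k\ge2^{-b}.$$
So Lemma 4.4 applies at $u$ to the profiles of $F_{m'}$ and $F_m$, for every $m'>m$.

2\. Let $\|p-q\|_\delta\le1/2$, and assume that $\langle a,\nabla G_{m'}(p)\rangle>0$ for some $m'>m$ and some $a\in\mathcal A_d$. By (9) and Lemma 4.4, the function $\langle a,\nabla F_m\rangle$ is positive at a point whose distance from $p$ is at most
$$\rho_{m'}+10\tau\le\rho_m-\frac1{4N}.$$
By (9) again, $\langle a,\nabla G_m\rangle$ is positive on the whole ball of radius $1/(4N)$ around $p$.

It is therefore positive on the closure of the set of all such points $p$, as $q$ ranges over the points of $Q$ that fail the test $m$. This closure is compact. There are finitely many choices of secrets, of $a$, and of $m,m'$. Hence a single number $\eta>0$ satisfies $\langle a,\nabla G_m(p)\rangle\ge\eta$ in all these situations, as well as the symmetric bound for negative signs. We choose $\theta$ so small that $2\theta|\langle a,\nabla G_j\rangle|<\eta$ everywhere, for all secrets, all $a\in\mathcal A_d$ and all $j$.

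3\. With $q$, $m$ and $\|p-q\|_\delta\le1/2$ as above, we claim that, for all $a\in\mathcal A_d$,
$$\operatorname{sign}\langle a,\nabla f(p)\rangle=\operatorname{sign}\sum_{j\le m}\theta^{N-j}\langle a,\nabla G_j(p)\rangle.\tag{11}$$
This is clear if all the omitted terms vanish. Suppose that one of them is positive. By Step 2, we have $\langle a,\nabla G_m(p)\rangle\ge\eta$, so the partial sum is positive by our choice of $\theta$. Also by Step 2, no omitted term is negative. Both sides of (11) are thus equal to 1. The case of a negative term is symmetric.

Now let $m$ be the first test that $\pi(q)$ fails. If there is none, let $m:=N$, for which (11) is trivial. By Lemma 4.2(c), the right-hand side of (11) depends only on the values of the first $m$ profiles at the nodes near $\pi(q)$. These values have been disclosed. In view of Lemma 4.1(ii), this proves (a).

4\. Suppose that $|p_k-h_k^b(p)|\ge2^{1-b}$ for some $k$. Then Lemma 4.2(b) applies to $F_N$, with a constant sign, on the ball that defines $G_N(p)$. Hence $|\partial_kG_N(p)|\ge W2^{-b-1}\ge2$. The other terms of (10) contribute at most $2\theta W^d\le1$ to this derivative, so that $\|\nabla f(p)\|_2\ge1$.

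The function $f$ is coercive, because each $F_h$ is bounded below by $\sum_kW^k|y_k|$ minus a constant. By the previous paragraph, its global minimizers satisfy $|p_k|\le2$ for all $k$. They therefore lie in the unit ball, and hence in $Q$.

By (1), a point as in (b) has $\|\nabla f(p)\|_2<1$. Consequently, for all $k$ and $i$,
$$|\pi(p_k)-h_k^i(p)|<2^{1-b}+2^{-i}\le3\cdot2^{-i}.$$
■

## 5 How fast can ordinal methods be?

### 5.1 Fixed directions

**Theorem 5.1** *Let $Q\subset\mathbb R^d$ be a compact convex set that contains a Euclidean ball of radius $r$. Let $\mathcal A$ be a set of at most $M$ directions, with $M\ge2$. Set $C_0:=2^{16}$ and $\bar B:=\log(Lr^2/\epsilon)$, and assume that $\bar B\ge C_0d^62^d\log M$.*

*Consider a randomized method that makes at most $T$ calls to the $\mathcal A$-oracle at points of $Q$. Suppose that it returns an $\epsilon$-solution on $Q$ with probability at least $1/2$, for every convex $f:\mathbb R^d\to\mathbb R$ whose gradient is $L$-Lipschitz in the Euclidean norm. Then*
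$$T\ge\left(\frac{\bar B}{C_0d^6}\right)^d.$$

*If a call may instead return the set of minimizers of $f$ on a segment $(y+\mathbb Ra)\cap Q$ with $a\in\mathcal A$, the same bound holds after division by $2J$, where $J:=\lceil\bar B+\log(\operatorname{diam}(Q)/r)\rceil$.*

**Proof**
After a translation and a dilation, the given ball is the unit ball. Let $b:=\lfloor\bar B/(900d^5)\rfloor$, so that $b\ge\bar B/(1800d^5)\ge2^d\log M$. We run the method on $(L/L_0)f$, where $f$ is given by (10) with random secrets. We have
$$\log(2L_0^2)=5+432\,d^4(d+1)\,b<\bar B.$$
Hence every $\epsilon$-solution satisfies the assumption of Theorem 4.1(b).

By Theorem 4.1, the method yields a strategy that makes at most $T+1$ guesses and wins with probability at least $1/2$. Write $X:=(\bar B/(C_0d^6))^d\ge1$. Theorem 3.1 gives
$$T+1\ge\left(\frac{\bar B}{27000\,d^6}\right)^d\ge2X,$$
and therefore $T\ge X$.

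To simulate a line search, the player brackets each end of the set of minimizers by $J$ bisection steps on the sign of $\langle a,\nabla f\rangle$. The final bracket has a length of at most $2^{-\bar B}\le W^{-2d-1}/2$. It thus lies within $\|\cdot\|_\delta$-distance $1/2$ of the last test point. By Theorem 4.1(a), the player knows the sign on the entire bracket, and so she knows that end exactly. We obtain $2JT+1\ge2X$. ■

For fixed $d$, the bound persists even when the number of directions grows as a small power of $1/\epsilon$. Together with Remark 2.3, it also shows that the complexity of minimization on $[0,1]^d$ from the signs of the partial derivatives is $\Theta(\log^d(L/\epsilon))$.

### 5.2 Rankings of experts

**Theorem 5.2** *Let $C:=4C_0$. If $1\le d\le n-1$ and $B\ge Cd^72^d$, then*
$$\mathcal C(n,B)\ge\left(\frac B{Cd^6}\right)^d.$$
*In particular, as $B\to\infty$:*

*(a) for every fixed $n\ge2$, we have $\mathcal C(n,B)=\Theta(B^{n-1})$, and the deterministic Algorithm 2.1 attains this order;*

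*(b) uniformly in $n\ge2$, we have $\mathcal C(n,B)\ge B^{(1-o(1))\min\{n-1,\ \log B\}}$, so that $\mathcal C(n,B)$ is not bounded by any polynomial in $n$ and $B$.*

**Proof**
Consider objectives of the form $f(x)=F(x_1,\dots,x_d)$. If the gradient of $F$ is $L$-Lipschitz in the Euclidean norm and $F$ is convex, then $f$ belongs to the class of Section 2.1. The point $(x_1,\dots,x_d)$ ranges over
$$Q:=\Big\{y\ge0:\sum_jy_j\le1\Big\},$$
which contains a ball of radius $1/(2d)$.

The ranking of $(\partial_1F,\dots,\partial_dF,0,\dots,0)$ is determined by the signs of the derivatives of $F$ along the unit vectors and their differences. We apply Theorem 5.1 with $M=(d+1)^2\le2^{2d}$ and $\bar B=B-\log(4d^2)\ge B/2$.

Statement (a) follows with $d:=n-1$ and Theorem 2.1. Statement (b) follows with $d:=\min\{n-1,\lfloor\log B-8\log\log B\rfloor\}$. ■

**Remark 5.1** Two questions remain open. First, the sets $\mathcal A_k$ may be doubly exponentially large, which limits our construction to about $\log B$ levels. For larger $n$, we do not know whether a number of calls that is quasi-polynomial in $n$ and $B$ suffices. Second, a score function that is unknown but identical at all calls allows losses at different points to be compared. Our lower bound does not cover this stronger oracle. ■

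## 6 Appendix

### 6.1 Convexity of $\Psi_h$

We prove here the two estimates used in Subsection 4.2.

**Lemma 6.1** *For every profile, the first and second partial derivatives of each $H_k$ are bounded by $\Lambda$. On $[-1,1]^d$, the function $\Phi(s):=\sum_kW^{-k}(s_k^2/2+s_kH_k(s))$ satisfies*
$$\nabla^2\Phi(s)\succeq\tfrac12\operatorname{diag}(W^{-1},\dots,W^{-d}).$$

**Proof**
1\. Let $\lambda:=2d/c_d$. We measure differentials as multilinear forms for the maximum norm. By Section 3.1, we have $\|Dh_k\|\le\lambda$ and $\|D^2h_k\|\le2\lambda^2$.

We claim that $\|Dz_k\|\le(2\lambda)^{k-1}$ and $\|D^2z_k\|\le(2\lambda)^{2(k-1)}$. This holds for $k=1$, as $H_1$ is constant. For $k\ge2$, the chain rule and the induction hypothesis give
$$\|DH_k\|\le\lambda(2\lambda)^{k-2},\qquad\|D^2H_k\|\le(2\lambda^2+\lambda)(2\lambda)^{2(k-2)}.$$
The claim follows because $z_k=s_k+H_k$. Since $2\lambda\le2^{9d^2b}$, all these bounds are at most $(2\lambda)^{2d}\le\Lambda$.

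2\. The entry $(i,j)$ of the Hessian of $s_kH_k(s)$ is bounded by $\Lambda$. It vanishes unless $i,j\le k$ and $i+j\le2k-1$.

Let us multiply the entry $(i,j)$ of $\nabla^2\Phi$ by $W^{(i+j)/2}$. We obtain the identity matrix plus a matrix whose entries are bounded by $d\Lambda W^{-1/2}$. Since $W\ge\Lambda^8$, the spectral norm of this last matrix is at most $d^2\Lambda^{-3}\le1/2$. ■
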